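# How Much Label Noise Can Multiplicative Reweighting Remove? A Sharp Bound for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative reweighting (MR) protects training from noisy labels by shrinking the weight of each example exponentially in its cumulative loss. Bar, Koren and Giryes proved that MR with least squares recovers the clean regressor when the features are $\pm1$ and fewer than half of the labels are shifted by $\pm\epsilon$. We determine how far this guarantee extends. For isotropic features of norm $\sqrt d$ in $\mathbb R^d$ and small step sizes, the largest noise level under which MR always recovers the regressor exactly is
$$\Theta\Big(\sqrt{\log^* d\,/\,d}\Big),$$
where $\log^*$ is the iterated logarithm. The noise level bounds the share of the corrupted examples in every direction, and least absolute deviations tolerates any level below $1/2$. The lower bound uses corruptions of different magnitudes. We also show that, without a condition on the features, small-step MR can fail under independent noise of one fixed size and any positive rate, even in one dimension.

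## 1. Introduction

A common way to train with noisy labels is to trust an example less when its loss is high. Bar, Koren and Giryes [1] derived such a rule from learning with expert advice. Their method, multiplicative reweighting (MR), alternates between fitting a model to the weighted data and applying a multiplicative weights (MW) update to the examples. It improves the accuracy of neural networks on several noisy benchmarks.

The guarantees in [1] that MR removes noise are one-dimensional. For linear regression, the features are $\pm1$, a fraction $\sigma<1/2$ of the labels is shifted by $\pm\epsilon$, and MR converges to the clean solution. Their argument is that the clean majority has the smaller loss and therefore keeps gaining weight. We ask how much of this survives for other features.

We first show that the majority argument breaks down. For every $\sigma>0$ there is a one-dimensional problem, with independent noise of rate $\sigma$ and fixed size, on which MR converges to a slope that fits no clean label. For small $\sigma$, three feature vectors in the plane are also enough.

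We then find the order of the noise that MR does tolerate. The direct analogue of $\pm1$ features is an isotropic dataset whose features all have norm $\sqrt d$. A short argument shows that MR succeeds on such data below the level $1/(1+\sqrt d)$, which equals $1/2$ for $d=1$. This is not the right order. The threshold is $\Theta(\sqrt{\log^*d/d})$, and we prove both bounds.

The iterated logarithm comes from a chain reaction. Corrupted labels can make MR discount a small set of clean examples before the corruption itself is discounted. The clean weights never recover, so the next group of corrupted labels does exponentially more damage. Each round uses up a direction of the feature space, and we prove that no dataset can make the chain run faster.

Overall, the one-dimensional guarantee extends to every dimension, but only at a vanishing noise level. All our results concern the least squares version of MR and exact recovery in the worst case over the features.

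## 2. Related Work

**Multiplicative weights.** MW updates originate in online learning [2, 3]. Weighted least squares with MW updates also underlies fast flow algorithms [4], where large residuals gain weight. In MR they lose weight, so a mistake can reinforce itself. The closest result to ours is the linear regression theorem of [1, Section 4.2]. We know of no earlier lower bound on the noise tolerance of MR, nor of a published exact recovery guarantee for it beyond $\pm1$ features.

**Noisy labels in regression.** Least absolute deviations recovers the regressor when the clean examples outweigh the corrupted ones, in the $\ell_1$ sense, in every direction [5, 6]. Diakonikolas, Park and Tzamos [6] use this to handle Massart noise, in which each label may be changed arbitrarily with probability below $1/2$. All our counterexamples satisfy this $\ell_1$ condition, so they expose a limit of MR and not of the data.

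**Loss weighting.** Iteratively reweighted least squares with suitable smoothing converges globally under concentration assumptions on the features [7], or under a stable form of the $\ell_1$ condition [8]. Vainsencher, Mannor and Xu [9] prove a nontrivial breakdown point for another scheme that alternates between fitting and reweighting. These methods recompute the weights from the current residuals. The weights of MR depend on the whole history, and our lower bound exploits this.

**Counterexamples and tools.** Long and Servedio [10] defeat convex potential boosters with random classification noise on a few points in the plane. Our planar example is in the same spirit, with a different mechanism. We also use the geometry of weighted least squares from [11] and the log-determinant potential from online regression [12].

## 3. Training with Multiplicative Reweighting

The features $x_1,\dots,x_N$ span $\mathbb R^d$, and the observed labels are $\tilde y_i=\langle x_i,\theta^\star\rangle+b_i$. Let $I_{cr}=\{i:b_i\ne0\}$ be the corrupted set and $I_{cl}$ its complement. Algorithm 1 is the least squares algorithm of [1], written for general $d$.

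> **Algorithm 1.** MR with least squares
>
> **Input:** data $(x_i,\tilde y_i)$ and MW step size $\eta>0$.
>
> **Initialize:** $w_{0,i}=1$.
>
> **For** $n=0,1,2,\dots$
>
> - **LS:** $\theta_n=\arg\min_\theta\sum_i w_{n,i}(\langle x_i,\theta\rangle-\tilde y_i)^2$.
> - **MW:** $w_{n+1,i}=w_{n,i}\exp\big(-\frac\eta2(\langle x_i,\theta_n\rangle-\tilde y_i)^2\big)$.

We say that the *noise level* is at most $\sigma$ if
$$\sum_{i\in I_{cr}}|\langle x_i,v\rangle|^p\le\sigma\sum_{i=1}^N|\langle x_i,v\rangle|^p\qquad\text{for all }v\in\mathbb R^d\text{ and }p\in\{1,2\}.\tag{3.1}$$
For $\pm1$ features the noise level is the fraction of corrupted labels, as in [1]. At any level below $1/2$, the triangle inequality shows that $\theta^\star$ is the unique minimizer of the sum of absolute residuals.

Our counterexamples satisfy a stronger condition. The *pointwise noise level* is at most $\sigma$ if, among the copies of each feature vector, at most a fraction $\sigma$ is corrupted. This implies (3.1).

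With $\Sigma=\frac1N\sum_ix_ix_i^\top$, the *leverage* of the data is
$$\kappa=\max_i\,(x_i^\top\Sigma^{-1}x_i)^{1/2}.$$
A dataset is *normalized* if $\Sigma=I$ and $|x_i|=\sqrt d$ for all $i$. Then $\kappa=\sqrt d$, and for $d=1$ the features are $\pm1$.

Let $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=e^{\mathrm{Tow}(k)}$. We write $\log^*y$ for the least integer $k\ge1$ with $\mathrm{Tow}(k)\ge y$.

## 4. Theoretical Analysis

We state the main theorem and then develop its two sides. All proofs appear in the appendix.

### 4.1. Noise Tolerance in Dimension $d$

Let $\sigma^\star(d)$ be the supremum of all $\sigma\in[0,1]$ with the following property. On every normalized dataset in $\mathbb R^d$ with noise level at most $\sigma$, Algorithm 1 converges to $\theta^\star$ for all sufficiently small $\eta$.

**Theorem 4.1 (noise tolerance).** *There are absolute constants $c,C>0$ such that, for every $d\ge1$,*
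$$c\sqrt{\frac{\log^*d}{d}}\le\sigma^\star(d)\le C\sqrt{\frac{\log^*d}{d}}.$$
*The same holds if the noise level is replaced by the pointwise noise level.*

The restriction to small steps is necessary. For any fixed $\eta\le1$, two large corruptions defeat MR even when all features equal $1$ (Appendix A.2).

### 4.2. Failure under Independent Label Noise

It is convenient to merge identical examples. An *instance* is a finite list of *types* $(x_i,b_i)$ with masses $m_i>0$, which serve as initial weights. In logarithmic coordinates, Algorithm 1 is the Euler scheme with step $\eta$ for the *MR flow*
$$w_i'=-\tfrac12w_ir_i^2,\qquad r_i=\langle x_i,\theta-\theta^\star\rangle-b_i,\qquad w(0)=m,$$
where $\theta(t)$ is the least squares solution with weights $w(t)$.

The flow *locks onto* $\theta^\circ$ if the types that $\theta^\circ$ fits exactly span $\mathbb R^d$ and their weights have positive limits. This property passes to the algorithm.

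**Lemma 4.2 (stability).** *Suppose that the flow locks onto $\theta^\circ$. There are a neighborhood of $m$ and an $\eta_0>0$ such that Algorithm 1 converges to $\theta^\circ$ for all masses in that neighborhood and all $\eta\le\eta_0$. The weight of each fitted type stays above four fifths of its limit under the flow.*

In the next two theorems, the features are drawn independently from a fixed distribution. Each label is then increased by $\epsilon$ with probability $\sigma$, independently of everything else.

**Theorem 4.3 (1d case).** *For every $\sigma\in(0,1/2)$ there are a finitely supported distribution on $(0,1]$ and an $\eta_0>0$ with the following property. With probability tending to $1$ as $N\to\infty$, Algorithm 1 converges to $\theta^\star+\epsilon$ for every $\eta\le\eta_0/\epsilon^2$.*

Thus the assumption $|x_i|=1$ in [1] cannot simply be dropped. The proof spreads the features over many scales. The clean examples of different scales then pull on the fit at different times, and MR discounts one scale after another.

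**Theorem 4.4 (three points in the plane).** *For every $\sigma\in(0,1/100]$ there are a distribution on three vectors in $\mathbb R^2$ and an $\eta_0>0$ with the following property. With probability tending to $1$ as $N\to\infty$, the sample has leverage $O(\sigma^{-1}\log(1/\sigma))$ and Algorithm 1 converges to $\theta^\star+(0,\epsilon)$ for every $\eta\le\eta_0/\epsilon^2$. No example ever receives more than $2/N$ of the total weight.*

The last statement shows that the weight cap $\mu/N$ proposed in [1] does not prevent the failure when $\mu\ge2$. In this example a heavy group of examples briefly displaces the fit. Two light groups are so evenly balanced that neither can keep its residual at zero. In one of them the corrupted labels overtake the clean ones, and they stay ahead after the heavy group has recovered.

### 4.3. A Lower Bound in Terms of Leverage

To strengthen Theorem 4.4, we let MR itself make the two light groups lighter. This relies on the fact that corruptions of very different sizes act one after another. In the next lemma, $\theta^\star=0$.

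**Lemma 4.5 (concatenation).** *Suppose that the flow with masses $m$ and labels $b$ locks onto $0$, with limiting weights $m^\infty$. Let $b'$ vanish outside $J=\{i:b_i=0\}$. Suppose that the flow on the types in $J$, with masses $m^\infty$ and labels $b'$, locks onto $\theta^\circ$. Then, for all small $\lambda>0$, the flow with masses $m$ and labels $b+\lambda b'$ locks onto $\lambda\theta^\circ$.*

**Theorem 4.6 (lower bound).** *There is an absolute constant $C$ with the following property. For every $\sigma\in(0,1/100]$ there is a dataset of dimension at most $C\log^*(1/\sigma)$, with pointwise noise level at most $\sigma$ and*
$$\kappa^2\le C\,\frac{\log^*(1/\sigma)}{\sigma^2},$$
*on which Algorithm 1 converges to a fixed $\theta^\circ\ne\theta^\star$ for all sufficiently small $\eta$.*

Multiplying the noise by $\lambda$ and the step size by $\lambda^{-2}$ only rescales the errors. Hence every prescribed step size fails on a suitably scaled copy of this dataset.

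### 4.4. A Matching Recovery Guarantee

We begin with a simple bound that has an explicit constant.

**Proposition 4.7.** *If the noise level is less than $1/(1+\kappa)$, then Algorithm 1 converges to $\theta^\star$ for all sufficiently small $\eta$.*

For $\pm1$ features this gives the threshold $1/2$ of [1], with corruptions of arbitrary sizes and sufficiently small steps. The next theorem gains the factor that matches Theorem 4.6.

**Theorem 4.8 (recovery).** *There is an absolute constant $c>0$ with the following property. If the noise level is at most $c\sqrt{\log^*\kappa}/\kappa$, all $|b_i|\le B$, and $\eta\le1/(4\kappa^2B^2)$, then Algorithm 1 converges to $\theta^\star$.*

The proof first shows that, at noise level $\sigma$, the heavily discounted clean examples can dominate only $O(1+\sigma^2\kappa^2)$ directions. The following lemma then shows that each such direction adds only a bounded number of exponentials to the accumulated error. The matrix $S$ in it summarizes all the other examples, and $|z|_S=(z^\top Sz)^{1/2}$.

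**Lemma 4.9 (tower bound).** *Let $h\ge3$. Let finitely many $x_i\in\mathbb R^d$ and $m_i>0$, and a matrix $S\succeq0$, satisfy*
$$|x_i|\le1,\qquad\sum_im_i\le h,\qquad S+\sum_im_ix_ix_i^\top\succeq I.$$
*Let $\theta:[0,T]\to\mathbb R^d$ be piecewise constant, and put $u_i=\langle x_i,\theta\rangle$, $a_i(t)=\int_0^tu_i^2$ and $w_i=m_ie^{-a_i/2}$. Suppose that there are functions $\hat w_i\in[w_i,2w_i]$ and $\gamma\ge|\theta|_S$, with $\int_0^T\gamma^2\le h$, such that at all times*
$$\Big|\sum_i\hat w_iu_i\langle x_i,z\rangle\Big|\le\gamma\,|z|_S\qquad\text{for all }z\in\mathbb R^d.\tag{4.1}$$
*Then $\int_0^T|\theta|^2\le\mathrm{Tow}(\lceil Ch\rceil)$ for an absolute constant $C$.*

## 5. Conclusion

We determined, up to absolute constants, the worst-case noise level that small-step MR with least squares removes exactly. On normalized data it is $\sqrt{\log^*d/d}$. Without a condition on the features it is zero, already in one dimension.

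The sharp lower bound uses corruptions of very different sizes, and its wrong limit may be close to $\theta^\star$. With a single noise value, Theorem 4.4 and the embedding in Appendix A.10 give failure on normalized data at level $O(\log d/\sqrt d)$. We leave the exact order for that model open, along with the gradient and logistic versions of MR.

## Appendix A. Proofs

### A.1. Relevant Facts

The residuals are unchanged by translating $\theta^\star$ and by invertible linear changes of coordinates. We therefore take $\theta^\star=0$, so the labels are $b_i$. By the scaling in Section 4.3, we also take $\epsilon=1$. We write $\|\cdot\|$ for the $L^2$ norm in time.

**Weighted least squares.** The solution $\theta(w,b)$ is linear in $b$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the interpolants of linearly independent $d$-subsets of the types [11]. Hence it is bounded uniformly in $w$, and the flow exists for all time.

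**Loss of weight.** Since $(w_i^2)'=-w_i^2r_i^2$,
$$\int_{t_1}^{t_2}w_i^2r_i^2=w_i(t_1)^2-w_i(t_2)^2.\tag{A.1}$$

**Locking.** If the types fitted by $\theta^\circ$ span $\mathbb R^d$, then locking is equivalent to $\int_0^\infty|\theta-\theta^\circ|^2<\infty$. In that case the weights of all other types tend to zero.

**Noise level.** Apply (3.1) with $p=1$ to a Gaussian vector with covariance $A\succeq0$, and take expectations. This gives
$$\sum_{i\in I_{cr}}(x_i^\top Ax_i)^{1/2}\le\sigma\sum_{i=1}^N(x_i^\top Ax_i)^{1/2}.\tag{A.2}$$

### A.2. Proof of Lemma 4.2

**Lemma A.1.** *Fix the features and $w_*,\rho>0$. There is a $\tau>0$, independent of the labels, with the following property. Let $\theta^\circ$ fit a spanning set $J$ of types and have residuals $|r_i^\circ|\ge\rho$ outside $J$. Suppose that at some time*
$$w_i\ge w_*\ \text{ on }J,\qquad F:=\sum_{i\notin J}w_i|r_i^\circ|\le\tau.$$
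*Then, both for the flow and for Algorithm 1 with $\eta\le1$, the weights on $J$ subsequently lose at most a tenth of their values, and $\theta\to\theta^\circ$.*

*Proof.* The normal equations give
$$\theta-\theta^\circ=-\Big(\sum_iw_ix_ix_i^\top\Big)^{-1}\sum_{i\notin J}w_ir_i^\circ x_i.$$
While $w_i\ge0.9w_*$ on $J$, it follows that $\max_i|\langle x_i,\theta-\theta^\circ\rangle|\le C_0F$. The constant $C_0$ depends only on the features and $w_*$.

Take $\tau\le\rho/(2C_0)$. The residuals outside $J$ then have absolute value at least $\rho/2$. After a further time $s$, where one step counts as time $\eta$, we have $F\le\tau e^{-\rho^2s/8}$. The logarithm of each weight on $J$ thus drops by at most $\frac12C_0^2\tau^2(1+4/\rho^2)$. For small $\tau$ this is less than $\log(10/9)$, so the estimates hold forever. ∎

A flow that locks onto $\theta^\circ$ satisfies these hypotheses with strict inequalities at some finite time. Up to that time, the Euler scheme converges to the flow as $\eta\to0$ and as its initial masses tend to $m$. Lemma A.1 then gives Lemma 4.2. ∎

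For the remark after Theorem 4.1, take $N\ge3$ features equal to $1$ and the labels $0,\dots,0,R,(N-1)R$. Then $\theta_0=R$. For fixed $\eta\le1$ and large $R$, Lemma A.1 applies after one step, and MR converges to $R$.

### A.3. Proof of Theorem 4.3

Let $k=\lceil64/\sigma^4\rceil$ and let $0<\delta<4^{-k}$. Give the feature $1$ mass $\sigma/(1-\sigma)$. For $1\le j\le k$, give the feature $x_j=\delta4^j$ mass $1/(kx_j)$. At each feature, a share $\sigma$ of the mass has label $1$ and the rest has label $0$.

Let $c$ and $f$ be the clean and corrupted weights at the feature $1$. Let $c_j$ and $f_j$ be the corresponding weights at $x_j$, multiplied by $x_j$. Initially
$$c=\sigma,\qquad f=\frac{\sigma^2}{1-\sigma},\qquad c_j=\frac{1-\sigma}k,\qquad f_j=\frac\sigma k.$$
The normal equation is
$$f(\theta-1)+c\theta+\sum_jf_j(x_j\theta-1)+\sum_jc_jx_j\theta=0.\tag{A.3}$$

In these variables the flow extends smoothly to $\delta=0$. There its solution has $\theta\equiv1$, constant $f$, and $c=\sum_jf_j=\sigma e^{-t/2}$. By continuity, we can fix $t_1$ and $\delta>0$ such that
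$$f(t_1)\ge\sigma^2,\qquad c(t_1)+\sum_jf_j(t_1)\le\sigma^2/4.$$

Take norms on $[t_1,t]$. By (A.1), the second and third terms of (A.3) together have norm at most $\sigma^2/4$. For the last term, put $a(t)=\int_0^t\theta^2$, so that $c_j\le e^{-x_j^2a/2}/k$. Changing the integration variable to $a$ gives
$$\Big\|\sum_jc_jx_j\theta\Big\|^2\le\frac1{k^2}\sum_{j,l}\frac{2x_jx_l}{x_j^2+x_l^2}\le\frac2{k^2}\sum_{j,l}4^{-|j-l|}\le\frac4k\le\frac{\sigma^4}{16}.$$
Hence $f(t_1)^2-f(t)^2=\|f(\theta-1)\|^2\le\sigma^4/4$. So $f$ has a positive limit, and the flow locks onto $1$.

Normalize the masses to a probability distribution. The empirical frequencies of the types converge to it, and Lemma 4.2 completes the proof. ∎

### A.4. Proof of Theorem 4.4

Put $K=50\sigma^{-1}\log(1/\sigma)$ and
$$x_0=(1,0),\qquad x_1=(K,1),\qquad x_2=(0,-1).$$
Give these three groups masses $1$, $(1-q_0)m$ and $q_0m$. In each group, a share $\sigma$ has label $1$ and the rest has label $0$.

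**Lemma A.2.** *For $\sigma\le1/100$ and every $0<m\le K^{-2}$, there is a $q_0\in(1/6,5/6)$ for which the flow locks onto $(0,1)$. The clean weight of group $0$ stays above $0.97$.*

*Proof.* Let $W_g$ be the total weight of group $g$, let $\pi_g$ be its corrupted share, and let $u_g=\langle x_g,\theta\rangle$. With $\operatorname{logit}p=\log\frac p{1-p}$, the flow reads
$$(\operatorname{logit}\pi_g)'=u_g-\tfrac12,\qquad(\log W_g)'=-\tfrac12\big[(u_g-\pi_g)^2+\pi_g(1-\pi_g)\big].$$
The normal equations are
$$W_1(u_1-\pi_1)=W_2(u_2-\pi_2),\qquad W_0(u_0-\pi_0)=-KW_1(u_1-\pi_1).$$
Define
$$q=\frac{W_2}{W_1+W_2},\qquad\nu=\frac{K^2W_1q}{W_0},\qquad D=\frac{K\pi_0-\pi_1-\pi_2}{1+\nu}.$$
Since $u_1+u_2=Ku_0$, solving the normal equations gives
$$u_0=\frac{\pi_0+\nu(\pi_1+\pi_2)/K}{1+\nu},\qquad u_1=\pi_1+qD,\qquad u_2=\pi_2+(1-q)D.$$
Consequently,
$$(\operatorname{logit}q)'=\tfrac12\big[(2q-1)D^2+\pi_1(1-\pi_1)-\pi_2(1-\pi_2)\big].\tag{A.4}$$

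*Step 1: the heavy group.* We have $0\le u_0\le\max(\pi_0,2/K)$ and $2/K\le\sigma$. Hence $\pi_0\le\sigma$ at all times, and
$$-\pi_0/2\le\pi_0'\le-\pi_0/3.$$
In particular $\int_0^\infty\pi_0\le3\sigma$. The second normal equation gives $(W_0^2)'\ge K^2(W_1^2)'-\pi_0$. Thus $W_0^2\ge1-K^2m^2-3\sigma\ge0.96$. Since $W_1q\le mq(1-q)$, it follows that $\nu\le\min(1,2q)$.

*Step 2: the choice of $q_0$.* Let $T$ be the time at which $K\pi_0=18$. It depends continuously on $q_0$ because $\pi_0'<0$. On $[0,T]$,
$$D\ge(K\pi_0-2)/2\ge K\pi_0/3\ge6.$$
By (A.4), on this interval $q$ strictly decreases when $q\le1/6$ and strictly increases when $q\ge5/6$. So some $q_0\in(1/6,5/6)$ gives $q(T)=1/6$. For this choice, $q\ge1/6$ throughout $[0,T]$.

It follows that $u_1\ge K\pi_0/18$, and hence $u_1-\frac12\ge K\pi_0/36$. As $\int_0^T\pi_0\ge2(\sigma-18/K)$, we obtain
$$\operatorname{logit}\pi_1(T)\ge\log\sigma+\frac{K\sigma-18}{18}\ge\log(1/\sigma).$$

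*Step 3: after time $T$.* We always have $D\ge-2$. While $q\le1/5$ and $\pi_1\ge0.99$, we therefore have $u_1\ge0.59$, and so $1-\pi_1\le\sigma e^{-0.09(t-T)}$. By (A.4), $\operatorname{logit}q$ increases by at most $\sigma/0.18<\log(5/4)$. Both conditions thus persist forever.

Now $\pi_0\to0$ and $\pi_1\to1$ exponentially, so eventually $D\le-1/3$. By (A.4), $q\to0$ exponentially, and so does $\nu$. Therefore $\theta=(u_0,u_1-Ku_0)\to(0,1)$ exponentially. This vector fits the clean type of group $0$ and the corrupted type of group $1$, which span the plane. The clean weight of group $0$ decreases to $\lim W_0>0.97$. ∎

For the theorem, take $m=K^{-2}$ and sample from the normalized masses. A feature vector that occurs with frequency $p$ satisfies $x^\top\Sigma^{-1}x\le1/p$. Hence $\kappa^2\le8K^2$ with probability tending to $1$.

Lemma 4.2 gives the convergence. It also shows that the clean type of group $0$ always retains more than half of the total initial weight. So $\sum_iw_{n,i}>N/2$ at all times, while each $w_{n,i}\le1$. ∎

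### A.5. Proof of Lemma 4.5

Let $\bar w$ be the second flow. Choose $T>0$ such that $\bar w(T)$ satisfies the hypotheses of Lemma A.1 with strict inequalities, where $\tau$ is taken for the full list of features.

Let $w$ be the flow with labels $b+\lambda b'$, and fix a small $\zeta>0$. By continuous dependence on the labels, there is a $t_1$ such that $\sum_i|w_i(t_1)-m_i^\infty|\le\zeta$ for all small $\lambda$. Here $m^\infty$ vanishes outside $J$.

Consider times $t\in[t_1,t_1+T/\lambda^2]$, for as long as the weights on $J$ exceed $\frac12\min_i\bar w_i(T)$. The constants below do not depend on $\zeta$ or $\lambda$. Let $\omega$ be the total weight outside $J$, and let $w_J$ be the restriction of $w$ to $J$. The normal equations give
$$\theta(w,b)=O(\omega),\qquad\theta(w,b')=\theta(w_J,b')+O(\omega),\qquad\theta(w_J,b')=O(1).$$
For small $\zeta$ and $\lambda$, the residuals outside $J$ therefore have absolute value at least $|b_i|/2$. Hence $\omega(t)\le\zeta e^{-c(t-t_1)}$ for some $c>0$.

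For $i\in J$,
$$r_i^2=\lambda^2\big(\langle x_i,\theta(w_J,b')\rangle-b_i'\big)^2+O(\omega),$$
and the last term has integral $O(\zeta)$. In the time $s=\lambda^2(t-t_1)$, the vector $\log w_J$ thus satisfies the integral equation of $\log\bar w$ up to an additive $O(\zeta)$. Grönwall's inequality keeps the two within $O(\zeta)$ of each other. For small $\zeta$, the assumed lower bound on the weights therefore holds up to $s=T$.

Now divide the labels by $\lambda$, which only rescales time. For small $\lambda$, the types outside $J$ have residuals of order $1/\lambda$ at $\theta^\circ$. At $s=T$ they contribute $O(\lambda^{-1}e^{-cT/\lambda^2})$ to $F$, which tends to zero. Lemma A.1 applies and proves the claim. ∎

### A.6. Proof of Theorem 4.6

**The instance.** Take $K,x_0,x_1,x_2$ from Appendix A.4, and let $L=\log^*(K^2)$. Since $K^2\le e^{1/\sigma}$, we have $L\le\log^*(1/\sigma)+1$. We use three kinds of features in $\mathbb R^2\times\mathbb R^L$:

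- The vector $(x_0;0)$ has mass $1$.
- For $1\le j\le L$, the vector $(0;e_j)$ has mass $\beta_j=2^{-j}$.
- The *light* vectors are $(x_g;s_1K_1,\dots,s_LK_L)$, for $g\in\{1,2\}$ and $s\in\{\pm1\}^L$. Their total mass is $m_1=\sigma^2/64$. It is uniform in $s$, and is split between $g=1$ and $g=2$ in the ratio $(1-q_0):q_0$.

The numbers $K_j$ and $q_0$ are chosen below. At each feature, a share $\sigma$ of the mass is set aside for corruption.

We describe $L+1$ stages, each starting from the limiting weights of the previous one. Whenever the light weights do not depend on $s$, the weighted second moment matrix is block diagonal. It has one planar block and $L$ scalar blocks.

**Stage $j\le L$.** Give label $1$ to the corrupted type at $(0;e_j)$ and label $0$ to all other remaining types. Let $m_j$ be the total light weight at the start of the stage, and set
$$K_j=\frac{\sigma\beta_j}{2m_j}.$$
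By the block structure and uniqueness of solutions, the flow has $\theta=(0;ze_j)$. All light weights are multiplied by the common factor $e^{-K_j^2a/2}$, where $a(t)=\int_0^tz^2$. With $c$ and $f$ denoting the clean and corrupted weights at $(0;e_j)$,
$$z=\frac{f}{c+f+K_j^2m_je^{-K_j^2a/2}}.$$

The share $\pi=f/(c+f)$ satisfies $0\le z\le\pi$ and $(\operatorname{logit}\pi)'=z-\frac12$. So $z$ decays exponentially, and the flow locks onto $0$.

Next, $|z-1|\le1$ gives $f\ge\sigma\beta_je^{-t/2}$. Using $c+f\le\beta_j$, we get
$$\sigma^2\beta_j^2\le\int_0^\infty f^2\le2\beta_j^2a(\infty)+2K_j^4m_j^2\int_0^\infty e^{-K_j^2a}\,da=2\beta_j^2a(\infty)+\tfrac12\sigma^2\beta_j^2.$$
Thus $a(\infty)\ge\sigma^2/4$. In terms of $X_j=\sigma^22^{-j}/m_j$, this gives
$$m_{j+1}\le m_je^{-X_j^2/32},\qquad X_{j+1}\ge\tfrac12X_je^{X_j^2/32}.$$
Since $X_1=32$, induction gives $X_{j+1}\ge e^{X_j}$. Hence $m_{L+1}\le1/\mathrm{Tow}(L)\le K^{-2}$.

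**The last stage.** None of the numbers $m_j$ and $K_j$ depends on $q_0$. Choose $q_0$ by Lemma A.2 with $m=m_{L+1}$. Give label $1$ to the corrupted types at $(x_0;0)$ and at the light vectors.

The last $L$ coordinates of $\theta$ stay zero, and the first two follow the flow of Lemma A.2. The limit $(0,1;0)$ also fits the clean types at $(0;e_j)$, so the flow locks onto it.

Apply Lemma 4.5 to stages $L,L-1,\dots,1$, in this order. We obtain a single label vector, with pointwise noise level $\sigma$, whose flow from the original masses locks onto a nonzero vector.

**Leverage.** The total mass is at most $3$. The blocks of the unnormalized second moment matrix are
$$P=x_0x_0^\top+m_1(1-q_0)x_1x_1^\top+m_1q_0x_2x_2^\top\qquad\text{and}\qquad\beta_j+m_1K_j^2.$$
We have $x_0^\top P^{-1}x_0\le1$, and $x_g^\top P^{-1}x_g\le6/m_1$ for $g=1,2$. Each scalar block contributes at most $1/m_1$ for a light vector. Therefore
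$$\kappa^2\le3\max\Big\{\frac{6+L}{m_1},\,2^L\Big\}=O\Big(\frac{\log^*(1/\sigma)}{\sigma^2}\Big).$$

Finally, replace the masses by nearby rational numbers, rounding corrupted masses down and clean masses up. A small enough change at most doubles $\kappa$. Clearing denominators gives a dataset, and Lemma 4.2 applies. ∎

### A.7. Proof of Proposition 4.7

Let $\sigma<1/(1+\kappa)$ bound the noise level, and assume $\Sigma=I$. Consider the flow with unit masses. By the normal equations,
$$\xi:=\frac1N\sum_{i\in I_{cl}}w_ir_ix_i=-\frac1N\sum_{i\in I_{cr}}w_ir_ix_i.$$
On any interval $[0,T]$, (A.1) gives $\|w_ir_i\|\le1$. Using (A.2) with $A=\int_0^T\xi\xi^\top$ and then Cauchy–Schwarz, we get
$$\|\xi\|^2\le\frac1N\sum_{i\in I_{cr}}\|\langle x_i,\xi\rangle\|\le\frac\sigma N\sum_{i=1}^N\|\langle x_i,\xi\rangle\|\le\sigma\|\xi\|.$$

Put $\alpha(t)=\int_0^t|\theta|^2$. Every clean weight is at least $e^{-\kappa^2\alpha/2}$, so (3.1) with $p=2$ gives $|\xi|\ge(1-\sigma)e^{-\kappa^2\alpha/2}|\theta|$. Squaring and integrating yields
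$$(1-\sigma)^2\big(1-e^{-\kappa^2\alpha(T)}\big)\le\kappa^2\sigma^2.$$
Since $\kappa\sigma<1-\sigma$, the function $\alpha$ is bounded. The flow locks onto $0$, and Lemma 4.2 applies. ∎

### A.8. Proof of Lemma 4.9

Taking $z=\theta$ in (4.1) gives $\sum_iw_iu_i^2\le\gamma^2$. Hence
$$\sum_iw_i|u_i|+|\theta|_S\le2\sqrt h\,\gamma.\tag{A.5}$$

**A potential for each subspace.** Let $M(t)=I+\int_0^t\theta\theta^\top$. At time $t$, equip $\mathbb R^d$ with the inner product defined by $M(t)^{-1}$. For a fixed subspace $V$, let $\theta_V$ be the orthogonal projection of $\theta$ onto $V$. Let $M_V=\sum_lz_lz_l^\top$, where $(z_l)$ is an orthonormal basis of $V$.

If the columns of $U$ form a fixed basis of $V$, then $M_V=U(U^\top M^{-1}U)^{-1}U^\top$ and $\theta_V=M_VM^{-1}\theta$. Differentiating gives
$$M_V'=\theta_V\theta_V^\top.$$
Also, $M_V(0)$ is the Euclidean projector onto $V$. Define
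$$\psi_i=\min\{1,(x_i^\top M_Vx_i)^{1/2}\},\qquad\rho=(\operatorname{tr}SM_V)^{1/2},\qquad\Phi_V=\sum_iw_i\psi_i+\rho.$$

For $V\ne\{0\}$, take a Euclidean unit vector $z\in V$. Then $\psi_i(0)\ge\langle x_i,z\rangle^2$ and $\rho(0)\ge\min\{1,|z|_S^2\}$. So $\Phi_V(0)\ge1$, and $\Phi_V$ remains positive.

Let $k=\lceil h\rceil+1$. If $\dim V=k$, then $\rho^2\ge\operatorname{tr}SM_V(0)\ge k-h\ge1$. Hence $\Phi_V\ge1$ at all times. This statement is vacuous if $k>d$. We now descend in dimension, using the following claim.

**Claim.** *Let $r\ge1$ and $0<\varepsilon\le1$. Suppose that $\Phi_W\ge\varepsilon$ on $[0,T]$ for every subspace $W$ of dimension $r+1$. Then every $V$ of dimension $r$ satisfies*
$$1/\Phi_V\le\exp\exp(6000h^2/\varepsilon^2)\qquad\text{on }[0,T].$$

Fix $V$ and write $\Phi=\Phi_V$. Put $v_i=\langle x_i,\theta_V\rangle$ and $y_i=u_i-v_i$, and let
$$Q=\sum_i\frac{w_iv_i^2}{\psi_i}+\frac{|\theta_V|_S^2}{\rho},\qquad Q_0=\sum_iw_iv_i^2,\qquad Y=\sum_iw_i\psi_iy_i^2+\gamma^2\rho.$$
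If a denominator in $Q$ vanishes, then it and its numerator vanish at all times, and we omit the term.

*Step 1: the derivative of $\Phi$.* For almost every $t$,
$$\Phi'=\frac12\sum_{i:\,\psi_i<1}\frac{w_iv_i^2}{\psi_i}+\frac{|\theta_V|_S^2}{2\rho}-\frac12\sum_iw_i\psi_iu_i^2\ge\frac12(Q-Q_0)-Q_0-Y,$$
where we used $u_i^2\le2v_i^2+2y_i^2$. By (4.1) with $z=\theta_V$, and by Cauchy–Schwarz,
$$Q_0\le\sum_i\hat w_i(u_i-y_i)v_i\le\gamma|\theta_V|_S+2\sum_iw_i|y_i||v_i|\le2\sqrt{YQ}.$$
Therefore
$$\Phi'\ge\tfrac12Q-3\sqrt{YQ}-Y\ge\tfrac14Q-10Y.\tag{A.6}$$

*Step 2: the distance from $\theta$ to $V$.* Let $\delta$ be the $M^{-1}$-norm of $\theta-\theta_V$. If $\delta>0$, put $z=(\theta-\theta_V)/\delta$ and $W=V+\operatorname{span}(z)$. At the current time $M_W=M_V+zz^\top$. Subadditivity of the square root, (A.5) and Cauchy–Schwarz give
$$\delta\,(\Phi_W-\Phi)\le\sum_iw_i|y_i|+|\theta-\theta_V|_S\le2\sqrt h\,\gamma+\sqrt{\Phi Q}.$$
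Thus, whenever $\Phi\le\varepsilon/2$,
$$\delta^2\le8(4h\gamma^2+\Phi Q)/\varepsilon^2.\tag{A.7}$$
This is also true when $\delta=0$.

*Step 3: a bound on $Y$.* Put $X=3000h^2/\varepsilon^2$, and consider a time at which $\Phi\le h/X$. Let $\ell=\log(h/\Phi)\ge1$. Split the next sum according to whether $a_i\le4\ell$, and use $1+a\le4e^{a/4}$:
$$\sum_iw_i\psi_i(1+a_i)\le(1+4\ell)\Phi+4he^{-\ell}\le9\ell\Phi.$$
We also have $y_i^2\le\delta^2x_i^\top Mx_i\le\delta^2(1+a_i)$ and $\ell\Phi\le h$. With (A.7), these give
$$Y\le9\ell\Phi\delta^2+\gamma^2\Phi\le\frac{289h}{\varepsilon^2}\gamma^2\ell\Phi+\frac{72h\Phi}{\varepsilon^2}Q.$$
The last term is at most $Q/40$. By (A.6), $\Phi'\ge-(X/h)\gamma^2\ell\Phi$, which means that $(\log\ell)'\le X\gamma^2/h$.

Since $\Phi(0)\ge1>h/X$, we can integrate from the last time at which $\Phi=h/X$. This gives $\ell\le e^X\log X\le e^{2X}$, and the Claim follows.

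**Conclusion.** Start with $\varepsilon_k=1$ and apply the Claim for $r=k-1,\dots,1$. We obtain lower bounds $\varepsilon_r$ for the potentials of all $r$-dimensional subspaces. The numbers $Z_r=6000h^2/\varepsilon_r^2$ satisfy
$$Z_k=6000h^2,\qquad Z_r\le\exp\exp\exp(Z_{r+1}).$$

Finally, apply Step 2 to $V=\{0\}$, for which $\Phi=Q=0$. It gives
$$(\log\det M)'=\theta^\top M^{-1}\theta\le32h\gamma^2/\varepsilon_1^2.$$
Hence $\int_0^T|\theta|^2=\operatorname{tr}(M(T)-I)\le\det M(T)\le e^{Z_1}$. This is at most a tower of height $3k+\log^*(6000h^2)=O(h)$. ∎

### A.9. Proof of Theorem 4.8

We may take $\sigma=c\sqrt{\log^*\kappa}/\kappa\le c$. Put $\Lambda=\log(1/\sigma)$. For small $c$ we have $\sigma\le1/9$ and $12\sigma\sqrt\Lambda\le1$.

For a set $J$ of examples, write $E_J[g]=\frac{2\kappa^2}N\sum_{i\in J}g_i$. We abbreviate $E_{I_{cl}}$ and $E_{I_{cr}}$ to $E_{cl}$ and $E_{cr}$. By (3.1) with $p=2$, we can choose coordinates in which $E_{cl}[xx^\top]=I$ and all $|x_i|\le1$.

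Set $\theta(t)=\theta_n$ and $\hat w_i(t)=w_{n,i}$ for $t\in[n\eta,(n+1)\eta)$. Put
$$u_i=\langle x_i,\theta\rangle,\qquad r_i=u_i-b_i,\qquad w_i(t)=\exp\Big(-\tfrac12\int_0^tr_i^2\Big),\qquad\varphi_i=\hat w_ir_i.$$
Then $w_i(n\eta)=w_{n,i}$, and the normal equations say that $\sum_i\varphi_ix_i=0$.

We show that $\eta\sum_n|\theta_n|^2\le\Lambda$, which implies $\theta_n\to0$. Suppose otherwise, and choose $T$ with $\int_0^T|\theta|^2=\Lambda$. Write $a_i=\int_0^Tu_i^2\le\Lambda$.

**Step 1: the steps are small.** On $[0,T]$, every clean weight is at least $e^{-\Lambda/2}=\sqrt\sigma$. For a unit vector $v$, (3.1) gives
$$E_{cr}|\langle x,v\rangle|\le2\sigma E_{cl}|\langle x,v\rangle|\le3\sigma\kappa.$$
The normal equations therefore give $|\theta|\le3\sqrt\sigma\,\kappa B\le\kappa B$. Hence $\eta r_i^2\le1$ and $w_i\le\hat w_i\le2w_i$. By (A.1), $\|\varphi_i\|\le2$ for all $i$. For clean examples we also have $\|\varphi_i\|^2\le a_i$.

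**Step 2: few clean examples are discounted.** Take the inner product of the normal equations with $\theta$. This gives $E_{cl}[wu^2]\le-E_{cr}[\varphi u]$. Integrating and using (A.2), we obtain
$$E_{cl}[1-e^{-a/2}]\le E_{cr}[\sqrt a]\le2\sigma E_{cl}[\sqrt a].$$
Let $D=E_{cl}[\min(a,1)]$. The left side is at least $D/3$, and
$$E_{cl}[\sqrt a]\le\kappa\sqrt{2D}+\sqrt\Lambda\,D.$$
Since $2\sigma\sqrt\Lambda\le1/6$, it follows that
$$D\le288\sigma^2\kappa^2,\qquad E_{cr}[\sqrt a]\le96\sigma^2\kappa^2.$$
Let $G=\{i\in I_{cl}:a_i>1\}$ and $R=I_{cl}\setminus G$. Then $E_G[1]\le D$ and $E_R[a]\le D$.

**Step 3: reduction to Lemma 4.9.** Put $\omega_i=1$ on $R$ and $\omega_i=(a_i+\kappa^{-4})^{-1/2}$ on $I_{cr}$. Define
$$S=E_{R\cup I_{cr}}[\omega xx^\top],\qquad\gamma^2=|\theta|_S^2+E_{R\cup I_{cr}}[\varphi^2/\omega].$$
Then $S+E_G[xx^\top]\succeq I$. The normal equations and Cauchy–Schwarz give
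$$\big|E_G[\hat wu\langle x,z\rangle]\big|=\big|E_{R\cup I_{cr}}[\varphi\langle x,z\rangle]\big|\le\gamma|z|_S.$$
Moreover,
$$\int_0^T\gamma^2\le2E_R[a]+E_{cr}[\sqrt a]+4E_{cr}[\sqrt a+\kappa^{-2}]\le1056\sigma^2\kappa^2+8.$$
So Lemma 4.9 applies to the examples in $G$, with masses $2\kappa^2/N$ and $h=1100(1+\sigma^2\kappa^2)$. It gives $\Lambda\le\mathrm{Tow}(\lceil Ch\rceil)$. Hence, for an absolute constant $C'$,
$$\log^*(1/\sigma)\le C'(1+c^2\log^*\kappa).$$

On the other hand, $1/\sigma\ge\sqrt\kappa/c$, so
$$\log^*(1/\sigma)\ge\max\{\log^*(1/c),\ \log^*\kappa-1\}.$$
For a sufficiently small absolute constant $c$, these two inequalities contradict each other for every $\kappa\ge1$. ∎

### A.10. Proof of Theorem 4.1

Theorem 4.8 with $\kappa=\sqrt d$ gives the first inequality, since $\log^*\sqrt d\ge\frac12\log^*d$.

For the second inequality we may assume that $d$ is large. Apply Theorem 4.6 with $\sigma=C_1\sqrt{\log^*d/d}$, where $C_1$ is a large absolute constant. The resulting dataset has dimension $d_0<d$ and $\kappa^2\le d$. Change coordinates so that $\Sigma=I$. Then $|x_i|^2\le d$, and the average of $|x_i|^2$ is $d_0$.

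Replace each example by $2(d-d_0)$ examples with the same label and with features
$$\Big(x_i\,;\ \pm\sqrt{d-|x_i|^2}\;e_l\Big),\qquad1\le l\le d-d_0.$$
Every new feature has norm $\sqrt d$, and the second moment matrix is the identity. The pointwise noise level is still at most $\sigma$.

By induction on $n$, the copies of each example have equal weights, and the new iterates are $(\theta_n;0)$. They converge to a wrong vector for all sufficiently small $\eta$. Hence $\sigma^\star(d)\le\sigma$, under either definition of the noise level. ∎
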